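# Unsplittable Generalized Flow in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, each arc multiplies the flow that passes through it by a given factor. We study the problem of rounding a fractional generalized flow so that each commodity uses a single path. For acyclic networks with a single sink and arbitrary positive multipliers, we prove that this is possible with a load of $\mathcal O(f_a+\Delta_a)$ on every arc $a$. Here, $f_a$ is the fractional flow and $\Delta_a$ is the largest load that one commodity can put on $a$. For nonnegative costs and any fixed $\varepsilon>0$, the cost grows by a factor of at most $1+\varepsilon$. The algorithm is deterministic and runs in polynomial time. The same result holds for a single source if there is no flow generating cycle. Up to constant factors, it contains the rounding theorems for single-source unsplittable flow and for scheduling on unrelated machines. In networks without flow generating cycles, it also gives a constant factor approximation for the integral generalized max flow problem if the capacities exceed the load of a single integral batch by a sufficiently large constant factor.

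**Keywords:** generalized flow, unsplittable flow, integral flow, rounding, congestion

## 1 Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs and a sink $t$. Each arc $a$ has a multiplier $\gamma_a>0$ and a cost $w_a\ge 0$. There are $q\ge1$ commodities, where commodity $i$ has an origin $s_i\ne t$ and a size $d_i>0$. Let $d(v)$ be the total size of the commodities with origin $v$. A *generalized flow* is a mapping $f:A\to\mathbb R$ with

- $f_a\ge0$ for all arcs $a$,
- $\sum_{a\in\delta^+(v)}f_a=d(v)+\sum_{a\in\delta^-(v)}\gamma_af_a$ for all $v\neq t$.

Here, $\delta^+$ and $\delta^-$ denote the leaving and the entering arcs. The cost of $f$ is $w(f)=\sum_aw_af_a$. We write $\gamma(P)$ for the product of the multipliers on a path or cycle $P$. Paths do not repeat nodes.

An *unsplittable flow* $x$ sends each commodity $i$ along one path $P_i$ from $s_i$ to $t$. The commodity reaches a node $u$ of this path with size $d_i\gamma(P_i[s_i,u])$, and the load $x_a$ is the total size of the commodities entering $a$. We ask how close to a given generalized flow an unsplittable flow can be.

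The question comes from the work of Beygang, Krumke and Zeck [1]. They use multipliers to model substitutions between types of freight cars (see also Engels et al. [3]), and cars cannot be divided. The integral generalized max flow problem is $\mathcal{NP}$-hard [12], and [1] solves it in pseudo-polynomial time on series-parallel graphs. For other networks, it is natural to solve the continuous problem and round the solution.

Rounding theorems are known in two special cases. The first is the case in which all multipliers are 1, introduced by Kleinberg [6]. Dinitz, Garg and Goemans [2] obtain $x_a\le f_a+d_{\max}$. Following Kolliopoulos and Stein [7], Skutella [14] obtains $x_a\le 2f_a+d_{\max}$ without increasing the cost. Cost-preserving roundings with purely additive error are known for planar graphs [16] and series-parallel graphs [10].

In the second case, the multipliers are arbitrary, but each path leads from a job to a machine and from there to the sink. Lenstra, Shmoys and Tardos [9] show that the fractional load of each machine needs to be exceeded by at most one job. Shmoys and Tardos [13] achieve this without increasing the cost.

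For arbitrary multipliers in arbitrary acyclic networks, the best earlier bound that we know of comes from the randomized rounding of Raghavan and Thompson [11]. It loses a factor of $\mathcal O(\log m/\log\log m)$. If the commodities have individual sinks, a loss of this order is unavoidable in directed graphs, even without multipliers [8]. We show that for a common sink a constant factor suffices.

For a node $v$ of the support of $f$, let
$$\Delta(v)=\max\{d_i\gamma(P):\ 1\le i\le q,\ P\text{ is a path from }s_i\text{ to }v\text{ in the support of }f\}.$$
This is the largest size with which a single commodity can reach $v$. In the first special case, it is at most $d_{\max}$. In the second, its value at a machine is the largest processing time of a job that is fractionally assigned to it.

**Theorem 1.1.** *Let $f$ be a generalized flow with acyclic support, let $0<\varepsilon\le1$, and let $\kappa=2^{31}$. There is an unsplittable flow $x$ in the support of $f$ with $w(x)\le(1+\varepsilon)w(f)$ and*
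$$x_a\le\frac{\kappa}{\varepsilon}\bigl(f_a+\Delta(u)\bigr)\qquad\text{for every arc }a=(u,v)\text{ of the support.}$$
*For rational data, it can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

We have not optimized $\kappa$, and the theorem does not recover the sharp constants of the two special cases.

Acyclicity cannot be omitted. Place $q$ commodities of size 1 at a node $u$ that lies on a cycle with multiplier $1/2$, and let $(u,t)$ be the only other arc. A generalized flow can absorb $q-1$ units on the cycle and send one unit over $(u,t)$. Every unsplittable flow sends $q$ units over this arc.

The algorithms in [7, 14] group commodities of similar size and treat them as exchangeable. The following example shows what goes wrong in the presence of multipliers. Compose $2N$ pairs of parallel arcs in series, where each pair has the multipliers $1$ and $\gamma<1$. Two commodities of size 1 that take turns on the lossy arcs always have similar sizes, and both arrive with size $\gamma^N$. After exchanging them at the inner nodes, one of them may avoid all lossy arcs and arrive with size 1. In both routings, every arc carries exactly one commodity. Thus, the number of commodities on each arc does not tell us whether the losses on which $f$ relies really occur.

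Our proof has three steps. In Section 2, we change the units at the nodes and spend a constant factor in capacity. Afterwards, only a small constant fraction of the losses is needed. In Section 3, we show that this fraction can be collected on fixed paths, called tracks, on which no exchanges take place. In Section 4, the tracks connect the size classes in an ordinary flow network, and an integral flow in this network yields $x$. Section 5 treats a single source and integral flows.

Node prices are a standard tool for generalized flows [4], and our way of raising them is modeled on the relabel operation in [5, 15]. Geometric size classes go back to [6, 7], and reducing the fractional arcs to a forest is a standard step (cf. [9]). To our knowledge, the prices that credit only a fraction of the losses and the tracks are new.

## 2 Prices for Generalized Flows

For a function on arcs or nodes, its value on a set denotes the sum over that set. Throughout, let
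$$M=2^{12},\qquad \beta=1+\frac{\varepsilon}{16n}.$$
Note that $\beta^n\le5/4$ and $\beta^{2n}\le e^{\varepsilon/8}<2$.

### 2.1 Normalization

We delete all arcs with $f_a=0$ and all isolated nodes. By flow conservation and acyclicity, every remaining node can reach $t$ and is reachable from an origin, and no arc leaves $t$. Fix a topological numbering $\pi:V\to\{0,\dots,n-1\}$.

The values $\Delta(v)$ can be computed in this order. We measure all amounts at $v$ in units of $\Delta(v)$. That is, we replace $d_i$ by $d_i/\Delta(s_i)$, and for $a=(u,v)$ we replace $\gamma_a$, $f_a$ and $w_a$ by $\gamma_a\Delta(u)/\Delta(v)$, $f_a/\Delta(u)$ and $w_a\Delta(u)$. Afterwards,
$$\gamma_a\le1,\qquad d_i\le1,\qquad f_a\le q .$$
In particular, the size of a commodity never increases and never exceeds 1. The load bound to be shown becomes $x_a\le(\kappa/\varepsilon)(f_a+1)$.

Next, we make all costs positive. If $w(f)=0$, all remaining arcs have cost zero and the cost bound holds automatically, so we may set all costs to 1. Otherwise, we add $\varepsilon w(f)/(8f(A))$ to each cost, which multiplies the cost of $f$ by $1+\varepsilon/8$. Let $W$ be the cost of $f$ after this change.

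### 2.2 Price Algorithm

**Definition 2.1.** *Prices* are numbers $p(v)>0$ for $v\ne t$, together with $p(t)=0$. The *ratio* and the *loss* of an arc $a=(u,v)$ are
$$r_a=\frac{w_a+\gamma_ap(v)}{p(u)}\qquad\text{and}\qquad\rho_a=\max\{0,1-r_a\}.$$
The *value* of a commodity at $v$ is its size at $v$ multiplied by $p(v)$.

A commodity that passes an arc with $\rho_a>0$ loses at least the fraction $\rho_a$ of its value. The following lemma gives a flow of value that relies only on the fraction $\rho_a/M$ being lost.

**Lemma 2.1.** *In time polynomial in the input size and $1/\varepsilon$, one can compute prices $p$ and numbers $g_a\ge0$ with the following properties, where $u$ denotes the tail of $a$:*

1. *$g(\delta^+(v))\ge d(v)p(v)+\sum_{a\in\delta^-(v)}(1-\rho_a/M)\,g_a$ for all $v\ne t$.*
2. *$g_a\le(5M/\varepsilon)(f_a+1)p(u)$ for all $a$, and $g_a\ge p(u)$ if $\rho_a>0$.*
3. *If $g_a>0$, then $r_a<\beta^2$.*
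4. *$\sum_id_ip(s_i)\le W/(1-\varepsilon/4)$.*

*Proof.* Let $U_a=(4M/\varepsilon)(f_a+1)$. For prices $p$, a vector $h\in\mathbb R^A$ and a node $v\neq t$, define
$$I(v)=\sum_{a=(u,v)\in\delta^-(v)}\Bigl(1-\frac{\rho_a}{M}\Bigr)p(u)h_a,\qquad E(v)=d(v)p(v)+I(v)-p(v)h(\delta^+(v)).$$
The coefficient of $h_a$ in $I(v)$ equals
$$\Bigl(1-\frac1M\Bigr)p(u)+\frac1M\min\{p(u),\,w_a+\gamma_ap(v)\}.$$
Hence, for fixed $h\ge0$, raising a price does not decrease any $I(v)$.

We say that $h$ *fits* $p$ if $0\le h\le U$ and

- $h_a=U_a$ whenever $r_a<1$,
- $h_a=0$ whenever $r_a\ge\beta^2$,
- $E(v)\ge0$ for all $v\ne t$.

We start with $p(v)=\min_aw_a$ for all $v\ne t$. Then all ratios are at least 1, so $h=0$ fits $p$. In each iteration, we solve the linear program
$$\max\Bigl\{\sum_{a:\,r_a<\beta}h_a-\sum_{a:\,r_a\ge\beta}h_a\ :\ h\text{ fits }p\Bigr\}.$$
If, for the optimal solution $h$, some node $v\ne t$ satisfies
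$$d(v)p(v)+I(v)/\beta>p(v)h(\delta^+(v)),\tag{1}$$
we multiply the price of one such node by $\beta$. Otherwise, we stop.

First, we show that $h$ still fits after the price of $v$ is raised, so that the next linear program is feasible. Consider the situation before the raise. By (1), we have $E(v)>0$. Every arc $a\in\delta^+(v)$ with $r_a<\beta$ has $h_a=U_a$, since otherwise a small increase of $h_a$ would give a better fitting vector. Similarly, every arc $a\in\delta^-(v)$ with $r_a\ge\beta$ has $h_a=0$, since otherwise we could decrease $h_a$.

The raise divides the ratios on $\delta^+(v)$ by $\beta$ and multiplies those on $\delta^-(v)$ by factors between 1 and $\beta$. So the two conditions on the arcs remain valid. The new value of $E(v)$ is at least $\beta$ times the difference of the two sides of (1), and no other value of $E$ decreases. Thus, $h$ fits the new prices.

Next, we bound the prices. Suppose that $h$ fits $p$, and let
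$$S=\sum_{v\neq t}d(v)p(v),\qquad Z=\sum_{a=(u,v)}\rho_af_ap(u).$$
We sum the inequalities $E(v)\ge0$ and use $h_a\ge(4M/\varepsilon)f_a$ on the arcs with $\rho_a>0$. This gives
$$0\le\sum_{v\ne t}E(v)\le S-\frac1M\sum_{a=(u,v)}\rho_ah_ap(u)\le S-\frac4\varepsilon Z .$$
On the other hand, multiplying the conservation equations of $f$ by the prices gives
$$S=\sum_{a=(u,v)}f_a\bigl(p(u)-\gamma_ap(v)\bigr)=\sum_{a=(u,v)}f_a\bigl(w_a+(1-r_a)p(u)\bigr)\le W+Z .$$
Therefore, $S\le W/(1-\varepsilon/4)$, which is Property 4, and $Z\le W$.

Since $\gamma_a\le1$, each arc satisfies $p(u)-p(v)\le w_a+\rho_ap(u)$. Summing along a path to $t$ shows that every price is at most $(W+Z)/\min_af_a\le2W/\min_af_a$. Thus, each price is raised at most
$$\log_\beta\frac{2W}{\min_af_a\cdot\min_aw_a}$$
times. This bounds both the number of iterations and the encoding length of the prices by a polynomial.

At termination, set $g_a=\beta^{\pi(u)}p(u)h_a$ for $a=(u,v)$. Properties 2 and 3 hold because $h$ fits $p$. Since (1) fails at every $v\ne t$, we have
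$$g(\delta^+(v))\ge\beta^{\pi(v)}d(v)p(v)+\beta^{\pi(v)-1}I(v).$$
This implies Property 1, because $\pi(u)\le\pi(v)-1$ for each arc $(u,v)$. □

Let $A^+$ be the set of arcs with $g_a>0$. By Property 1, every origin and every head of an arc of $A^+$ can reach $t$ within $A^+$.

Suppose that a commodity enters $a=(u,v)\in A^+$ with size $y$. The cost that it pays on $a$ and its value at $v$ add up to
$$yw_a+y\gamma_ap(v)=r_a\,yp(u)\le\beta^2e^{-\rho_a}\,yp(u).\tag{2}$$

## 3 Tracks in Acyclic Graphs

This section only deals with ordinary flows. For a vector $\mu$ on the arcs, let $b_\mu(v)=\mu(\delta^+(v))-\mu(\delta^-(v))$ and $\|b_\mu\|=\sum_v|b_\mu(v)|$.

### 3.1 Rounding without Thin Arcs

The usual rounding of a flow may put a whole unit on an arc that carries almost nothing. We need a rounding that avoids this and does not create too many new path ends.

**Lemma 3.1.** *Let $\mu\ge0$ be a vector whose non-integral arcs form a forest in the undirected sense. One can compute in polynomial time an integral vector $y$ with $|y_a-\mu_a|\le3/4$ for all arcs and $\|b_y\|\le13\|b_\mu\|$.*

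*Proof.* Root each tree of the forest, where isolated nodes count as trees. Let $S_v$ and $B_v$ be the sums of $b_\mu$ and of $|b_\mu|$ over the subtree of $v$. Then $S_v$ is the net outflow of this subtree. The only non-integral arc that contributes to it is the arc between $v$ and its parent. In particular, $S_v$ is an integer if $v$ is a root.

Choose $\theta$ uniformly from $[1/4,3/4]$, and let $R(s)=\lfloor s+\theta\rfloor$. For each node $v$ that is not a root, change the flow on its parent arc so that the net outflow of the subtree becomes $R(S_v)$. The resulting vector $y$ is integral and differs from $\mu$ by at most $3/4$ on each arc. Moreover,
$$b_y(v)=R(S_v)-\sum_{v'\text{ child of }v}R(S_{v'}).$$

Call $v$ *light* if $B_v<1/4$, and *heavy* otherwise. A light node has $R(S_v)=0$, and its children are light, so $b_y(v)=0$. For a heavy node $v$, let $\omega_v$ be $|b_\mu(v)|$ plus the sum of $B_{v'}$ over its light children. The numbers $\omega_v$ add up to at most $\|b_\mu\|$. Let $j_v$ be the number of heavy children of $v$. There are three cases.

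- If $j_v=0$, then $\omega_v=B_v\ge1/4$, and $|b_y(v)|\le\omega_v+3/4\le4\omega_v$.
- If $j_v=1$, then $b_y(v)=R(s)-R(s')$ for two numbers with $|s-s'|\le\omega_v$. For $\theta$ uniform on $[0,1]$, the expectation of $|R(s)-R(s')|$ would be $|s-s'|$. For our distribution, it is therefore at most $2\omega_v$.
- If $j_v\ge2$, then $|b_y(v)|\le\omega_v+\frac34(j_v+1)\le\omega_v+\frac94(j_v-1)$.

The sum of $j_v-1$ over the nodes of the third kind is at most the number of nodes of the first kind, which is at most $4\|b_\mu\|$. Hence, the expectation of $\|b_y\|$ is at most $4\|b_\mu\|+9\|b_\mu\|$. As $\theta$ varies, only $\mathcal O(n)$ different vectors $y$ occur, and we take the best one. □

### 3.2 Packing Tracks

**Definition 3.1.** Given arc lengths $\ell_a\in[0,1]$, a *track* is a path of length at least 11. Its *exit arcs* are the arcs that follow its shortest initial part of length at least 9.

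This initial part has length less than 10, so the exit arcs have total length at least 1.

We now consider a flow with supplies $\sigma$ and outlets $z$ that leaks slowly along arcs of positive length. The next lemma shows that tracks, each of which accepts one unit of flow, can replace the leakage.

**Lemma 3.2.** *Let $G$ be acyclic. Let $\mu\ge0$ and $\ell\in[0,1]^A$ be such that $\ell_a>0$ implies $\mu_a\ge1$, and let $T(v)=\sum_{a\in\delta^-(v)}\ell_a\mu_a$. Suppose that $\sigma,z\ge0$ satisfy*
$$\sigma(v)+\mu(\delta^-(v))=\mu(\delta^+(v))+\tfrac4MT(v)+z(v)\qquad\text{for all }v.\tag{3}$$
*Then there are a family of tracks, with repetitions allowed, and an ordinary flow $\varphi$ such that*

1. *each arc $a$ lies on at most $\lceil\mu_a\rceil$ tracks, and $0\le\varphi_a\le2\lceil\mu_a\rceil$,*
2. *$0\le\sigma(v)-b_\varphi(v)\le\tau(v)+2z(v)$ for all $v$, where $\tau(v)$ is the number of tracks starting at $v$.*

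*Both can be computed in time polynomial in the input size and $\mu(A)$.*

*Proof.* By repeatedly sending flow around undirected cycles of non-integral arcs, we obtain a vector $\mu'$ with $b_{\mu'}=b_\mu$ and $\lfloor\mu\rfloor\le\mu'\le\lceil\mu\rceil$ whose non-integral arcs form a forest. Let $C_a=\lfloor\mu'_a+3/4\rfloor$. Then $C_a\le\lceil\mu_a\rceil$ and $C_a\le4\mu'_a$.

We maintain a family of tracks, initially empty, that uses each arc $a$ at most $C_a$ times. A maximum flow computation either finds $\varphi$ or finds a set $X\subseteq V$ with
$$\sigma(X)>\tau(X)+2z(X)+2\sum_{a\in\delta^+(X)}\lceil\mu_a\rceil.\tag{4}$$
We show that, in the second case, we can construct a family with more tracks. Since a family has at most $\sum_aC_a$ tracks, this proves the lemma.

Equation (3) remains valid if we replace $\mu(\delta^\pm(v))$ by $\mu'(\delta^\pm(v))$ and keep $T$. Summing over $X$ gives
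$$B:=\sigma(X)+\mu'(\delta^-(X))=\mu'(\delta^+(X))+\tfrac4MT(X)+z(X).$$
By (4), we have $B>0$ and $\mu'(\delta^+(X))+z(X)<B/2$. Hence, $T(X)\ge MB/8=512B$.

Remove all tracks that contain a node of $X$. Each of them starts in $X$ or enters $X$. So their number is at most
$$\tau(X)+C(\delta^-(X))\le\sigma(X)+4\mu'(\delta^-(X))\le4B .$$

Now restrict $\mu'$ to the arcs with both ends in $X$. The absolute node balances of this restriction add up to at most $2B$. Lemma 3.1 yields an integral vector $y$ on these arcs with $\lfloor\mu_a\rfloor\le y_a\le C_a$ and $\|b_y\|\le26B$. Since $G$ is acyclic, $y$ decomposes into at most $13B$ paths of one unit each.

On arcs of positive length, we have $\lfloor\mu_a\rfloor\ge\mu_a/2$, and in particular $\mu_a\le2\mu'_a$. Thus, the total length of these paths is
$$\sum_a\ell_ay_a\ge\frac12\Bigl(T(X)-\sum_{a\in\delta^-(X)}\ell_a\mu_a\Bigr)\ge\frac12(512B-2B)=255B .$$
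A path of length $L$ can be cut greedily into at least $L/12-1$ tracks, since each piece has length less than 12 and the remainder has length less than 11. Altogether, we get at least $255B/12-13B>4B$ new tracks.

The new tracks lie inside $X$, where no old track is left, and they use each arc at most $y_a\le C_a$ times. So the family has grown. □

## 4 Unsplittable Generalized Flow for a Single Sink

Fix $p$ and $g$ as in Lemma 2.1. We sort the commodities into layers, where a commodity in layer $k$ will have a value of at most $2M^k$. Commodity $i$ starts in the layer $k_i$ given by
$$M^{k_i-1}<d_ip(s_i)\le M^{k_i}.$$
Let $N^k(v)$ be the number of commodities that start at $v$ in layer $k$.

**Definition 4.1.** At a node $v\ne t$, layer $k$ is *high* if $M^{k-1}\ge p(v)$, *low* if $M^k\le p(v)/q$, and *open* otherwise. At $t$, all layers are low.

A commodity in a high layer may move down by one layer, because its size is at most 1. At a node other than $t$, a commodity in a low layer is so small that its remaining route hardly affects the loads. For $u\ne t$, the geometric series gives
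$$\sum_{k\text{ open at }u}M^k\le2Mp(u).\tag{5}$$

We use the layers from $\max_ik_i$ down to the first layer that is at most $\min_ik_i$ and is low at all nodes. Their number is polynomial in the input size. All quantities of other layers are zero.

### 4.1 Fractional Flow in the Layers

We define an ordinary flow $\mu^k$ for each layer, which counts commodities. We process the nodes in topological order and, at each node, the layers in decreasing order.

When we reach $v$, the values $\mu^k_a$ on the entering arcs are known. Let $\ell^k_a=\rho_a$ if $\mu^k_a\ge1$, and $\ell^k_a=0$ otherwise. Set
$$T^k(v)=\sum_{a\in\delta^-(v)}\ell^k_a\mu^k_a,$$
$$\sigma^k(v)=N^k(v)+2T^{k+1}(v)+\begin{cases}2z^{k+1}(v)&\text{if layer }k+1\text{ is high at }v,\\0&\text{otherwise,}\end{cases}\tag{6}$$
$$\nu^k(v)=\sigma^k(v)+\mu^k(\delta^-(v))-\tfrac4MT^k(v)\ \ge0 .$$

If layer $k$ is open at $v$, we set $z^k(v)=0$ and define $\mu^k$ on $\delta^+(v)$ by distributing $\nu^k(v)$ in proportion to $g$. Otherwise, we set $z^k(v)=\nu^k(v)$, and $\mu^k$ is zero on $\delta^+(v)$. In both cases, (3) holds for layer $k$.

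The supply (6) passes on many more commodities than leave the layer above. This is affordable, since each of them is charged only $1/M$ times as much value.

**Lemma 4.1.** *The flows $\mu^k$ are well defined, and $\sum_kM^k\mu^k_a\le4Mg_a$ for every arc $a$.*

*Proof.* Write $Y_a=\sum_kM^k\mu^k_a$. We use induction on the topological order. Let $v\ne t$, and assume that the bound holds on $\delta^-(v)$.

Multiply the definition of $\nu^k(v)$ by $M^k$ and sum over all layers. A high layer $k$ contributes $M^k\nu^k(v)$ to the left-hand side. Through the last term of (6), it contributes only $2M^{k-1}\nu^k(v)$ to the right-hand side. Hence,
$$\sum_{k\text{ open at }v}M^k\nu^k(v)\le\sum_kM^kN^k(v)+\sum_{a\in\delta^-(v)}\Bigl(Y_a-\frac2M\sum_kM^k\ell^k_a\mu^k_a\Bigr).\tag{7}$$
The first sum on the right is at most $Md(v)p(v)$.

Consider an arc $a=(u,v)$ with $\rho_a>0$. By (5) and Property 2 of Lemma 2.1, the layers with $\mu^k_a<1$ contribute at most $2Mp(u)\le2Mg_a$ to $Y_a$. So the term of $a$ in (7) is at most
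$$Y_a-\frac{2\rho_a}M(Y_a-2Mg_a)\le4M\Bigl(1-\frac{\rho_a}M\Bigr)g_a .$$
Here, we used that the left-hand side increases with $Y_a$ and that $Y_a\le4Mg_a$. For $\rho_a=0$, the same bound is the induction hypothesis.

By Property 1 of Lemma 2.1, the right-hand side of (7) is therefore at most $4Mg(\delta^+(v))$. In particular, there is nothing to distribute if $g(\delta^+(v))=0$. Distributing in proportion to $g$ gives the bound on $\delta^+(v)$. □

If $\mu^k_a>0$ for $a=(u,v)$, then $a\in A^+$ and $M^k>p(u)/q$. Together with $f_a\le q$, the lemma gives $\mu^k_a=\mathcal O(q^2/\varepsilon)$.

All numbers computed here have polynomial encoding length. Indeed, they are multilinear polynomials with integer coefficients in the losses and the distribution ratios, so the product of the denominators of these serves as a common denominator.

Thus, we can apply Lemma 3.2 to every layer in polynomial time. We obtain tracks and a flow $\varphi^k$ for layer $k$. Both use only arcs with $\mu^k_a>0$.

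### 4.2 Rounding Algorithm

We build an ordinary network $H$. It has a node $(v,k)$ with supply $N^k(v)$ for each node $v$ and layer $k$, a node for each track, and a sink $t^*$. There are four kinds of arcs.

- For each arc $a=(u,v)$ with $\mu^k_a>0$, an arc from $(u,k)$ to $(v,k)$ with capacity $2\lceil\mu^k_a\rceil$.
- For each track $Q$ of layer $k$ with first node $u$, an arc from $(u,k)$ to $Q$ with capacity 1, and uncapacitated arcs from $Q$ to $(v,k-1)$ for the heads $v$ of its exit arcs.
- If layer $k$ is high at $v$, an uncapacitated arc from $(v,k)$ to $(v,k-1)$.
- If layer $k$ is low at $v$, an uncapacitated arc from $(v,k)$ to $t^*$.

**Lemma 4.2.** *The network $H$ has an integral flow that sends all supplies to $t^*$.*

*Proof.* Send $\varphi^k$ over the arcs of the first kind. By Lemma 3.2, the remaining amount $\sigma^k(v)-b_{\varphi^k}(v)$ can be divided so that each track of layer $k$ starting at $v$ receives at most one unit and at most $2z^k(v)$ units are left. We send the rest over the arc of the third or fourth kind, which exists if $z^k(v)>0$.

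Each track distributes what it receives over its exit arcs in proportion to their lengths. So it delivers at most $\ell^k_a$ to the head of an exit arc $a$. An arc of positive length lies on at most $\lceil\mu^k_a\rceil\le2\mu^k_a$ tracks of layer $k$. Hence, $(v,k-1)$ receives at most $2T^k(v)$ from these tracks.

By (6), the net outflow of each node $(v,k)$ is now at least $N^k(v)$. Decompose the flow into paths to $t^*$ and discard the surplus. This gives a feasible fractional flow for the supplies. Since all supplies and finite capacities are integers, there is also an integral one. □

*Proof of Theorem 1.1.* Compute an integral flow as in Lemma 4.2, and decompose it into one path of $H$ for each commodity. We translate these paths to $G$.

On an arc of the first kind, the commodity uses the corresponding arc of $G$. If its path passes from a track node to $(v,k-1)$, it follows the track up to $v$. On an arc of the third kind, it does not move. If its path ends with the arc from $(v,k)$ to $t^*$, we say that the commodity is *released* at $v$. It then continues to $t$ along any path in $A^+$. Since $G$ is acyclic, each commodity $i$ obtains a path $P_i$ from $s_i$ to $t$ in $A^+$.

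We claim that, up to and including its release, a commodity at a node $v$ in layer $k$ has a value of at most
$$\beta^{2\pi(v)}M^k\le2M^k .\tag{8}$$
A commodity on a track belongs to the layer of the track until it leaves it. The claim holds at the origin by the choice of $k_i$, and by (2) it is preserved along every arc of $A^+$.

It remains to check the changes of layer. A commodity that leaves a track has passed arcs with a total loss of at least 9 on it. By (2), the bound improves by the factor $e^{-9}<1/M$, as required for layer $k-1$. A commodity that uses an arc of the third kind has size at most 1, so its value is at most $p(v)\le M^{k-1}$. This proves (8).

Now consider the load of an arc $a=(u,v)$. By (8), a commodity that is released at a node other than $t$ has size at most $2/q$ from then on. Thus, the released commodities contribute at most 2.

Of the other commodities, at most $2\lceil\mu^k_a\rceil$ use $a$ as an arc of the first kind in layer $k$, and at most $\lceil\mu^k_a\rceil$ use it on a track of this layer. Each of them has size at most $2M^k/p(u)$. By Lemma 4.1, inequality (5) and Property 2 of Lemma 2.1,
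$$\begin{aligned}x_a&\le2+\frac6{p(u)}\sum_kM^k\lceil\mu^k_a\rceil\le2+\frac6{p(u)}\bigl(4Mg_a+2Mp(u)\bigr)\\&\le2+12M+\frac{120M^2}\varepsilon(f_a+1)\le\frac{2^{31}}\varepsilon(f_a+1).\end{aligned}$$

Finally, consider the cost. Applying (2) backwards along $P_i$ shows that commodity $i$ pays at most $\beta^{2n}d_ip(s_i)$. We use Property 4 of Lemma 2.1 and undo the change of the costs from Section 2.1. If the original cost $w(f)$ is positive, this yields
$$w(x)\le e^{\varepsilon/8}\,\frac{1+\varepsilon/8}{1-\varepsilon/4}\,w(f)\le e^{7\varepsilon/12}\,w(f)\le(1+\varepsilon)w(f).$$
If $w(f)=0$, then $w(x)=0$. All steps are deterministic and take time polynomial in the input size and $1/\varepsilon$. □

## 5 Unsplittable and Integral Flow from a Single Source

In this section, the network has a source $s$ without entering arcs and with unlimited supply. Request $i$ asks for $d_i>0$ units to arrive at a terminal $t_i\ne s$. A flow $f\ge0$ *serves* the requests if
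$$\sum_{a\in\delta^-(v)}\gamma_af_a-f(\delta^+(v))=\sum_{i:\,t_i=v}d_i\qquad\text{for all }v\ne s.\tag{9}$$
It is unsplittable if each request is served along one path from $s$.

We assume throughout that $G$ has no *flow generating cycle*, i.e., no directed cycle with a multiplier greater than 1. This covers all acyclic networks and all networks with multipliers at most 1.

Let $\Delta_a$ be the maximum of $d_i/\gamma(P)$ over all requests $i$ and all paths $P$ that start with the arc $a$ and end at $t_i$. We set $\Delta_a=0$ if there is no such path. This bounds the load that a single request can put on $a$.

**Theorem 5.1.** *Suppose that $G$ has no flow generating cycle, that $f$ serves the requests, and that $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, one can compute an unsplittable flow $x$ serving the requests with $w(x)\le(1+\varepsilon)w(f)$ and $x_a\le(\kappa/\varepsilon)(f_a+\Delta_a)$ for all arcs.*

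*Proof.* Minimize $f'(A)$ over all vectors $0\le f'\le f$ that satisfy (9) with "$\ge$". An optimal $f'$ satisfies (9) with equality, since otherwise we could reduce the flow on an arc entering a node with a surplus. Its support is acyclic, since reducing the flow around a cycle with multiplier at most 1 does not decrease any left-hand side.

Now reverse every arc $a$ and give it the multiplier $1/\gamma_a$, the flow $\gamma_af'_a$ and the cost $w_a/\gamma_a$. This is an instance of Theorem 1.1 with origins $t_i$ and sink $s$. Reversing the resulting paths and dividing the load bound by $\gamma_a$ gives the claim. □

Next, let the arcs have capacities $c_a>0$. The *congestion* of a flow $x$ is the least $\alpha\ge1$ with $x\le\alpha c$. The condition $\Delta_a\le c_a$ says that no single request can overload $a$. It corresponds to the usual no-bottleneck assumption for unsplittable flows.

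**Corollary 5.2.** *Suppose that $G$ has no flow generating cycle.*

1. *If $\Delta_a\le c_a$ for all arcs, the minimum congestion of an unsplittable flow can be approximated within the factor $2\kappa$ in polynomial time.*
2. *If $\Delta_a\le c_a/(2\kappa)$ for all arcs and some flow $f\le c$ serves the requests, then one can compute in polynomial time a partition of the requests into $2\kappa$ groups and, for each group, an unsplittable flow that respects the capacities.*

*Proof.* For the first part, compute a fractional flow of minimum congestion $\alpha^*$ by linear programming. Theorem 5.1 with $\varepsilon=1$ yields a congestion of at most $\kappa(\alpha^*+1)\le2\kappa\alpha^*$.

For the second part, take $2\kappa$ copies of $G$ with a common source, and put the flow $f/(2\kappa)$ into each copy. Give each request $i$ a new terminal. Join all copies of $t_i$ to it by arcs with multiplier 1 and flow $d_i/(2\kappa)$. Theorem 5.1 with $\varepsilon=1$ assigns each request to one copy. In every copy, the load of $a$ is at most $\kappa(f_a/(2\kappa)+\Delta_a)\le c_a$. □

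Finally, we return to the integral generalized max flow problem of [1]. There is one sink $t$ without leaving arcs, and the amount arriving at $t$ is to be maximized subject to the capacities. As in [1], a flow is *integral* if the amounts entering and leaving each arc are integers.

Call $D$ a *batch size* if, ignoring the capacities, every $s$–$t$ path carries an integral flow that delivers between 1 and $D$ units. For instance, $D=1$ is a batch size if all multipliers are reciprocals of integers, as when several small cars replace one big car. If all multipliers are integers, the largest multiplier of an $s$–$t$ path is a batch size.

**Corollary 5.3.** *Suppose that $G$ has no flow generating cycle and that a batch size $D$ is given. Suppose further that $c_a\ge2\kappa D/\gamma(P)$ for every arc $a$ and every path $P$ that starts with $a$ and ends at $t$. Then one can compute in polynomial time a feasible integral flow of value at least $F/(8\kappa)$, where $F$ is the maximum value of a fractional flow.*

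*Proof.* We may assume that there is an $s$–$t$ path, and then $F\ge D$. As in the proof of Theorem 5.1, we find a maximum flow with acyclic support. It decomposes into at most $m$ flows on $s$–$t$ paths.

The amounts delivered by the integral flows on a fixed path are the multiples of a smallest one. This amount is at most $D$ and can be computed as a least common multiple. So rounding a path flow down to an integral one loses less than $D$ units. If the path flow delivers exactly $D$ units, the rounding loses at most half of them.

If $F\ge2mD$, we round down all paths of the decomposition and keep a value of at least $F/2$.

Otherwise, we create $q=\lfloor F/D\rfloor<2m$ requests of size $D$ at $t$. They are served by a scaled-down maximum flow, and $qD\ge F/2$. By the second part of Corollary 5.2, at least $q/(2\kappa)$ of them can be served unsplittably within the capacities. Rounding down their paths leaves a value of at least $qD/(4\kappa)\ge F/(8\kappa)$. □

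Two questions remain open. We do not know whether the congestion can be approximated within a constant factor without the assumption $\Delta_a\le c_a$. Nor do we know whether Theorem 1.1 holds with the purely additive bound $x_a\le f_a+\mathcal O(\Delta(u))$.
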